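# Non-Stationary Limit Points of a Reduced Space BFGS Barrier Algorithm under Uniform Curvature Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Wächter and Biegler for their reduced space BFGS barrier algorithm says that the KKT error tends to zero along a subsequence. Two nonconvex examples show that its assumptions do not give convergence of the whole error sequence. In both, every step is a full step and every BFGS update satisfies the uniform curvature conditions of Byrd and Nocedal, yet some limit point is not stationary. In the first, no update is skipped and the strong Wolfe conditions hold. Its objective has a Lipschitz gradient and is $C^\infty$ except on the segment of limit points. In the second, the objective is $C^\infty$ everywhere, the Armijo constant is below $1/2$, and updates with nonpositive curvature are skipped. The examples also apply to the cautious BFGS method of Li and Fukushima.

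## 1 Introduction

We consider the reduced space quasi-Newton algorithm of Wächter and Biegler [13] for the barrier problem

$$\min\ f(x)-\mu\sum_{i\in\mathcal I}\ln x^{(i)}\qquad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

with $\mu>0$ fixed. Their Theorem 3.2 states that the KKT error $E_k$ of the BFGS version satisfies

$$\liminf_{k\to\infty}E_k=0. \tag{1.2}$$

The theorem assumes that the penalty parameter is bounded, that the constraint Jacobian and the basis matrices are uniformly regular, and that the iterates lie in a bounded convex set on which $f$, $c$ and their first two derivatives are bounded. It also assumes that every pair $(s_k,y_k)$ used in an update satisfies

$$y_k^Ts_k\ge m\|s_k\|^2,\qquad \|y_k\|^2\le M\,y_k^Ts_k \tag{1.3}$$

for constants $m,M>0$.

The proof rests on a result of Byrd and Nocedal [2]: under (1.3), a fixed fraction of the updating iterations have good search directions. This leaves open what happens in the other iterations. The same question arises for the cautious BFGS method, for which Li and Fukushima [6] prove the analogue of (1.2). Stationarity of all limit points is known for a modified limited memory method [8].

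We show that the lower limit in (1.2) cannot be replaced by a limit, even in two favorable situations.

- **No skipped updates** (Theorem 4.1). With three degrees of freedom, ordinary BFGS can have non-stationary limit points although every step is a full step satisfying (1.3) and the strong Wolfe conditions. The objective has a Lipschitz gradient and is smooth away from the limit points.
- **Smooth data** (Theorem 5.1). With four degrees of freedom and an Armijo constant below $1/2$, the algorithm can have a non-stationary limit point for a $C^\infty$ objective. All steps are full steps, and each pair satisfies either (1.3) or $y_k^Ts_k\le0$.

The closest earlier results are the nonconvex examples of Dai [3, 4] and Mascarenhas [9, 10], which continue work of Powell [11]; see also Diao [5]. In the examples of Dai and Mascarenhas the gradients stay away from zero, which (1.3) rules out. An example under (1.3) has to come arbitrarily close to stationarity and leave again, infinitely often. We know of no earlier example of this kind. Like these authors, we prescribe the iterates first and interpolate the objective afterwards.

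Section 2 specializes the algorithm to our test problems, and Section 3 explains how finite BFGS runs can be joined. The two examples are constructed in Sections 4 and 5. Section 6 draws the consequences for [13] and [6].

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $x^{(i)}$ is the $i$-th component of $x$, and $e_i$ is the $i$-th coordinate vector. Constants $C$, and those implied by $O(\cdot)$, do not depend on the iteration or on the starting index $j_0$ of a construction.

## 2 The Algorithm

### 2.1 The Test Problems

For $F:\mathbb R^d\to\mathbb R$, consider

$$\min\ F(x^{(1)},\dots,x^{(d)})\qquad\text{s.t.}\quad x^{(d+1)}-1=0,\quad x^{(d+1)}\ge0. \tag{2.1}$$

Start the algorithm of [13] with $x^{(d+1)}=1$ and with the dual variable equal to $\mu$. These two variables never change. The range space step, the cross term and the barrier part of the reduced Hessian vanish. Hence the update criterion (2.21) of [13] always holds, the penalty parameter is constant, and the merit function is $F$ plus a constant. The basis matrices are constant, and $E_k=\|\nabla F(x_k)\|$. From now on, $x$ denotes the first $d$ variables.

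### 2.2 Description of the Algorithm

On (2.1), the algorithm takes the following form.

*Given:* $x_0$, a positive definite $B_0$, and $\eta\in(0,1)$.

1. Set $g_k:=\nabla F(x_k)$.
2. Backtrack from $\alpha_k=1$ until $s_k:=-\alpha_kB_k^{-1}g_k$ satisfies
$$F(x_k+s_k)\le F(x_k)+\eta\,g_k^Ts_k. \tag{2.2}$$
3. Set $x_{k+1}:=x_k+s_k$ and $y_k:=g_{k+1}-g_k$.
4. If $y_k^Ts_k\le0$, set $B_{k+1}:=B_k$. Otherwise set
$$B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.3}$$

With $K:=B^{-1}$, the update satisfies the standard identities

$$K^+=PKP^T+\frac{ss^T}{y^Ts},\qquad P:=I-\frac{sy^T}{y^Ts},\qquad \det B^+=\frac{y^Ts}{s^TBs}\det B. \tag{2.4}$$

## 3 Joining BFGS Runs

We first work without an objective function. A *state* is a pair $(K,g)$ with $K$ positive definite. A *step* from it consists of $s=-Kg$ and a freely chosen vector $y$. It leads to $(K^+,g^+)$, where $g^+=g+y$, and where $K^+$ is given by (2.4) if $y^Ts>0$ and equals $K$ otherwise. A step with $y=-g$ is called *terminal*. It has $y=Bs$ and therefore leaves $K$ unchanged.

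A *run* is a sequence of consecutive steps. Given a run and $x_0$, put $x_{k+1}=x_k+s_k$. If some $F$ satisfies $\nabla F(x_k)=g_k$ and (2.2) for all $k$, then the algorithm reproduces the run with $\alpha_k=1$.

A nonsingular matrix $T$ acts on states by

$$T\cdot(K,g):=(TKT^T,\,T^{-T}g).$$

This maps a step $(s,y)$ to the step $(Ts,T^{-T}y)$ and preserves $g^Ts$ and $y^Ts$.

The first lemma lets us change the gradient after an update, at the price of a small change of coordinates. It is a use of the product form of the update [1].

**Lemma 3.1** *Consider a step from $(K,g)$ to $(K^+,g^+)$ with $s\neq0$, $y^Ts\ge\|s\|^2/C$, $|g^Ts|\ge\|s\|^2/C$ and $\|y\|\le C\|s\|$. Let $\|z\|/\|s\|$ be sufficiently small, and suppose that*

*(a) $z^Ts=0$, or (b) the step is terminal.*

*Then there are $\tilde y=y+O(\|z\|)$ and $T=I+O(\|z\|/\|s\|)$ such that the step with $\tilde y$ in place of $y$ leads to $T\cdot(K^+,g^++z)$.*

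**Proof:** Write $\tilde P=I-s\tilde y^T/\tilde y^Ts$.

In case (a), put $\theta=-y^Ts/g^Ts$, $\tilde y=y+\theta z$ and $T=I-\theta sz^T/y^Ts$. Then $\tilde y^Ts=y^Ts$, $TP=\tilde P$ and $Ts=s$. By (2.4), the new matrix is $TK^+T^T$. Moreover,

$$T^T(g+\tilde y)=g^++\theta\Big(1-\frac{s^Tg^+}{y^Ts}\Big)z=g^++z.$$

In case (b), define $\kappa>0$ by $\kappa-\kappa^{-1}=z^Ts/y^Ts$, and put

$$\tilde g=\kappa^2z+(\kappa^2-1)(1-\kappa)y,\qquad \tilde y=y+\tilde g,\qquad T=\tilde P+\frac{sy^T}{\kappa\,y^Ts}.$$

Then $\tilde y^Ts=\kappa^2y^Ts$, $TP=\tilde P$ and $Ts=s/\kappa$. The new matrix is again $TK^+T^T$. The new gradient is $\tilde g$, and

$$T^T\tilde g=\tilde g-\frac{\kappa^2-1}{\kappa^2}\,\tilde y+\frac{\kappa^2-1}{\kappa}\,y=z.$$

The estimates follow from $\theta=O(1)$ and $\kappa=1+O(\|z\|/\|s\|)$. □

Infinitely many such changes can be absorbed at once.

**Lemma 3.2** *Let $X_0,X_1,\dots$ be states. Suppose that for each $k$ some step leads from $X_k$ to $T_k\cdot X_{k+1}$, where $\sum_k\|T_k-I\|\le1/2$. Then there are matrices*

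$$R_k=I+O\Big(\sum_{i\ge k}\|T_i-I\|\Big)$$

*such that the states $R_k\cdot X_k$ form a run.*

**Proof:** The product $T_kT_{k+1}\cdots$ converges to an invertible matrix, and its inverse $R_k$ satisfies the estimate. Apply $R_k$ to the $k$-th step and use $R_kT_k=R_{k+1}$. □

## 4 An Example without Skipped Updates

The idea is as follows. Conditions (1.3) allow an eigenvalue $S$ of $B_k$ to grow by a constant amount in a few arbitrarily short steps. Once $S$ is very large, the algorithm almost ignores the corresponding gradient component. It can then cross a region where this component is of order one while the objective hardly decreases.

We work in $\mathbb R^3$ and write $K_S:=\operatorname{diag}(1,1,1/S)$. Fix a Wolfe constant $\sigma\in(0,1)$ and put $\theta:=2/(2+\sigma)$. The constants in this section may depend on $\sigma$.

### 4.1 Three Finite Runs

The first run, which we call a *loading*, raises $S$ by one.

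**Lemma 4.1** *Let $u\perp e_3$ be a unit vector and let $\rho>0$. Put $\gamma=\sqrt{\theta(1-\theta)}$ and $\theta'=(S+1)/(\theta S)$. The gradients*

$$g_0=-\rho u,\qquad g_1=\rho\big((\theta-1)u+\gamma e_3\big),\qquad g_2=(1-\theta')g_1,\qquad g_3=0$$

*define a run from $(K_S,g_0)$ to $(K_{S+1},0)$. Up to errors $O(\rho/S)$, its steps are*

$$\rho u,\qquad \rho\,\frac{1-\theta}{\theta}\,u,\qquad -\rho\,\frac{(1-\theta)^2}{\theta}\,u. \tag{4.1}$$

**Proof:** Everything takes place in the plane with basis $(u,e_3)$. There $s_0=\rho(1,0)^T$ and $y_0=\rho(\theta,\gamma)^T$, so

$$B_1=\begin{pmatrix}\theta&\gamma\\ \gamma&S+1-\theta\end{pmatrix}=\operatorname{diag}(1,S+1)-\frac{g_1g_1^T}{\rho^2(1-\theta)},\qquad \det B_1=\theta S.$$

Since $y_1=-\theta'g_1=\theta'B_1s_1$, the second update adds a multiple of $g_1g_1^T$, and $\det B_2=\theta'\theta S=S+1$. The determinant fixes the multiple, so $B_2=\operatorname{diag}(1,S+1)$. The third step is terminal. Finally, $s_1=-\theta'B_2^{-1}g_1$ and $s_2=-(1-\theta')B_2^{-1}g_1$, which gives (4.1). □

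The steps (4.1) visit the multiples $0,\ 1,\ 1/\theta,\ 2-\theta$ of $\rho u$. These four numbers are distinct.

The second run, called a *leg*, moves the iterate. Let $a,b\perp e_3$ be orthonormal. We call $a$ the *axis* and $b$ the *side* of the leg. A *block* with scale $r$ and first direction $h$ consists of the three steps

$$rh,\qquad r(h+a),\qquad ra.$$

A leg with parameters $\delta>0$, $N_1\ge1$ and $N_2\ge2$ has two parts.

- The *growing part* has $2N_1$ blocks with scales $2^{-2N_1}\delta,\dots,\delta/4,\delta/2$. Their first directions are $b,\ a-b,\ b,\ a-b,\dots$
- The *uniform part* has $N_2$ blocks of scale $\delta$ with first directions $b,-b,b,-b,\dots$. It ends with the terminal step $(-1)^{N_2}\delta b$.

**Lemma 4.2** *The steps of a leg form a run from $(K_S,-2^{-2N_1}\delta b)$ to $(K_S,0)$, with all gradients orthogonal to $e_3$. The uniform part starts at $(K_S,-\delta b)$. A step of scale $r$ satisfies*

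$$g^Ts=-r^2,\qquad (g^+)^Ts=0,\qquad \|g\|+\|g^+\|=O(r).$$

**Proof:** We work in the plane $e_3^\perp$. Suppose that $K=vv^T+ww^T$ and $s=rw$, and let $(v^*,w^*)$ be the basis dual to $(v,w)$. Then $g=-rw^*$. For $\lambda>0$, choose $g^+=\mp\lambda rv^*$. This gives $y^Ts=r^2$, $Pw=0$ and $Pv=v\pm\lambda w$. Hence

$$K^+=ww^T+w^+(w^+)^T,\qquad s^+=\lambda r\,w^+,\qquad w^+:=\lambda w\pm v.$$

Use this rule with factors $1,1,\lambda$ and signs $+,-,-$. The pair $(v,w)$ then moves through

$$(a,h)\to(h,h+a)\to(h+a,a)\to\big(a,(\lambda-1)a-h\big).$$

Starting from $(a,b)$, the choice $\lambda=2$ produces the growing part, and $\lambda=1$ produces the uniform part. The pair is $(a,b)$ at the start of the uniform part and $(a,\pm b)$ at the terminal step. Only finitely many pairs occur, which gives the bound on the gradients. □

The third run, called a *crossing*, is a leg that carries a large gradient. Fix a $C^\infty$ function $\Gamma$ supported in $[1/4,3/4]$, with $\Gamma(1-t)=\Gamma(t)$ and $\Gamma(1/2)=1$. Take the gradients of a leg, and add

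$$\Gamma\big(i/(3N_2)\big)\,e_3$$

to the $i$-th gradient of the uniform part, for $i=0,\dots,3N_2$. The steps of the crossing are those generated by these gradients from the initial matrix $K_S$.

**Lemma 4.3** *Fix $\delta$ and $N_2$. The growing part of a crossing is that of the leg. As $S\to\infty$, the steps of its uniform part converge to those of the leg, and its final matrix is $TK_{S'}T^T$ with $T\to I$ and $S'\to\infty$. These limits are uniform in $N_1$.*

**Proof:** The uniform part starts at $(K_S,-\delta b)$ and does not depend on $N_1$. Evaluate the recursion (2.4) at $1/S=0$. The range of $K$ then stays in $e_3^\perp$, and the added gradient components affect neither $s$, nor $y^Ts$, nor $PKP^T$. We obtain the steps of the leg and the final matrix $\operatorname{diag}(1,1,0)$. All the finitely many denominators $y^Ts$ are positive, so the recursion is continuous in $1/S$ at $0$.

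For large finite $S$, the final matrix is positive definite. Write it as $\begin{pmatrix}A&v\\v^T&h\end{pmatrix}$, where $A\to I$, $v\to0$ and $h\to0$. Then take

$$T=\begin{pmatrix}A^{1/2}&0\\v^TA^{-1/2}&1\end{pmatrix},\qquad \frac1{S'}=h-v^TA^{-1}v>0.\qquad\square$$

### 4.2 The Infinite Run

Let $j_0$ be large and put $\delta_j:=4^{-j}$. For $j\ge j_0$, *stage* $j$ consists of the following finite runs.

1. A leg, called the *riser*, with $\delta=\delta_j$, axis $e_2$, side $-(-1)^je_1$ and $N_2=2^{j-1}+1$.
2. Finitely many loadings with $u=((-1)^je_1-e_2)/\sqrt2$.
3. A crossing with $\delta=\delta_j$, axis $(-1)^je_1$, side $e_2$ and $N_2=4^j/2$.

From now on, "leg" means a riser or a crossing. The parities of $N_2$ are chosen so that the last step of each leg points along the next axis. The side of each leg is the previous axis.

We start with $S=\delta_{j_0}^{-3}$. Suppose that $S\ge\delta_j^{-3}$ at the beginning of stage $j$. The remaining parameters of the stage are chosen in the following order.

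First choose the number of loadings. By Lemma 4.3, we can make it so large that the steps of the crossing have relative errors at most $\delta_j^3$, that $\|T-I\|\le\delta_j^4$, and that $S'\ge\delta_{j+1}^{-3}$.

Next attach each finite run to the terminal step of its predecessor by Lemma 3.1(b). Here $z$ is the initial gradient of the new run. After a crossing, $z$ is $T^{-T}$ times that gradient, and we compose the two changes of coordinates. We can make $z$ as small as we like by decreasing $\rho$ or increasing $N_1$. Choose these parameters successively, so that:

- the ratios $\|z\|/\|s\|$ at the junctions of stage $j$ sum to at most $\delta_j^4$;
- the steps (4.1) of all loadings of the stage have total length at most $\delta_j^2$;
- after any loading, the later loadings of the stage have total length at most half the least distance between its four points.

Lemma 3.2 now gives an infinite run $(K_k,g_k)$ with steps $s_k$.

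We compare this run with a *model*. The model step $\hat s_k$ is the corresponding step of (4.1) or of the unperturbed leg. The model gradients $\hat g_k$ and $\hat g_k^+$ are those prescribed before and after the step in its finite run, with $1/\theta$ in place of $\theta'$. In stage $j$, they satisfy $\|\hat g_k\|+\|\hat g_k^+\|=O(\|\hat s_k\|/\delta_j)$, while $R_k=I+O(\delta_j^4)$. Therefore

$$\|s_k-\hat s_k\|+\|g_k-\hat g_k\|+\|g_{k+1}-\hat g_k^+\|=O(\delta_j^3\|\hat s_k\|). \tag{4.2}$$

**Lemma 4.4** *If $j_0$ is large, there are $m,M>0$ such that every step satisfies (1.3) and $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.*

**Proof:** Lemmas 4.1 and 4.2 and the choice of $\theta$ give

$$-\hat g_k^T\hat s_k\ge\|\hat s_k\|^2/C,\qquad |(\hat g_k^+)^T\hat s_k|\le\tfrac\sigma2|\hat g_k^T\hat s_k|,\qquad \|\hat g_k^+-\hat g_k\|\le C\|\hat s_k\|.$$

For a crossing, we use that the added component is orthogonal to $\hat s_k$ and changes by $O(\delta_j)$ per step. By (4.2), the true inner products differ from those of the model by $O(\delta_j^2\|\hat s_k\|^2)$. Thus the Wolfe inequality holds, $y_k^Ts_k\ge(1-\sigma)|g_k^Ts_k|\ge m\|s_k\|^2$, and $\|y_k\|=O(\|s_k\|)$. □

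We now locate the iterates. Up to errors $O(\delta_j)$, riser $j$ has displacement $2^{-j}e_2$ and crossing $j$ has displacement $(-1)^je_1$. The errors from stage $j$ on sum to $O(\delta_j)$. Let $t_j=0$ for even $j$ and $t_j=1$ for odd $j$. We can then choose $x_0$ so that, up to errors $O(\delta_j)$:

- riser $j$ runs along the segment from $(t_j,-2^{1-j},0)$ to $(t_j,-2^{-j},0)$;
- the loadings and the growing part of crossing $j$ stay at the end of that segment;
- the $i$-th point of the uniform part of crossing $j$ is

$$\big(t_j+(-1)^j\,i/(3N_2),\ -2^{-j},\ 0\big). \tag{4.3}$$

In particular, $x_k^{(2)}<0$ for all $k$, and the set of limit points is $\Omega:=[0,1]\times\{0\}\times\{0\}$.

The next lemma is what makes the interpolation possible.

**Lemma 4.5** *If $j_0$ is large, then for all $k<l$,*

$$\sum_{i=k}^{l}\|s_i\|^2\le C\|x_l-x_k\|^2. \tag{4.4}$$

**Proof:** Since $\|s_l\|=O(\|s_{l-1}\|)$, it suffices to consider the path formed by the steps $k,\dots,l-1$. Let step $k$ belong to stage $j$.

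*Case a): The path contains a whole leg.* The squared step lengths from stage $j$ on sum to $O(4^{-j})$. If the path contains a whole riser, it contains riser $j$ or $j+1$, and $x_l^{(2)}-x_k^{(2)}\ge2^{-j-2}$. Otherwise it contains exactly one whole crossing and stops within the next riser, so $|x_l^{(1)}-x_k^{(1)}|\ge1/2$. Both cases give (4.4).

*Case b): The path contains no whole leg.* We show that

$$\sum_{i=k}^{l-1}\|\hat s_i\|\le C\,\Big\|\sum_{i=k}^{l-1}\hat s_i\Big\|. \tag{4.5}$$

By (4.2), the same estimate then holds for the true steps, and it implies (4.4).

Within one leg, all steps have a nonnegative component along the axis. Of any two consecutive steps, at least one advances along the axis by at least its scale. Consecutive scales differ by at most a factor of two. This proves (4.5) within a leg.

Within the loadings of a stage, the first loading met contributes a displacement between two of its four distinct points. The later loadings cancel at most half of it. So (4.5) holds there as well.

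Any other path consists of the tail of one leg, some loading steps, and the head of the next leg, where one of these parts may be empty. Let $v_1,v_2,v_3$ be their model displacements. It remains to show that they cannot cancel. We use coordinates $(\xi,\zeta)$ along the axis and the side of the second leg.

In units of its first scale, a pair of blocks of the second leg visits the points

$$(0,1),(1,2),(2,2),(4,0),(8,-2),(10,-2)$$

in the growing part, and

$$(0,1),(1,2),(2,2),(2,1),(3,0),(4,0)$$

in the uniform part. Hence $v_3$ lies in the convex cone $\mathcal C^+=\{\xi\ge0,\ \zeta\ge-\xi/4\}$.

Going backwards from the end of the first leg, in units of its $\delta$, we meet

$$(-1,0),(-1,-1),(0,-2),(1,-2),(1,-3),(0,-4)$$

and their translates by positive multiples of $(0,-4)$. The growing part of that leg has $\zeta\le-2N_2$ and $|\xi|\le4$. Hence $-v_1$ lies in $\mathcal C^-=\{\zeta\le0,\ \xi\le-\zeta\}$.

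Finally, $v_2$ lies on the line $\zeta=-\xi$. Both this line and $\mathcal C^-$ are closed cones that meet $\mathcal C^+$ only at the origin. Consequently

$$\|v_i\|+\|v_3\|\le C\|v_i+v_3\|\qquad(i=1,2).$$

If the tail is empty, use this with $i=2$. Otherwise $\|v_1\|\ge\delta_j/C$ and $\|v_2\|\le\delta_j^2$, and we use it with $i=1$. This proves (4.5). □

### 4.3 The Objective Function

We use Whitney's extension theorem in the following form [12, Chapter VI, §2.3]. Let $X\subset\mathbb R^d$ be compact. Let $\Phi:X\to\mathbb R$ and $G:X\to\mathbb R^d$ satisfy, for all $x,x'\in X$,

$$|\Phi(x')-\Phi(x)-G(x)^T(x'-x)|\le C\|x'-x\|^2,\qquad \|G(x')-G(x)\|\le C\|x'-x\|. \tag{4.6}$$

Then $\Phi$ extends to a function on $\mathbb R^d$ that is $C^\infty$ outside $X$, and whose gradient is Lipschitz and equals $G$ on $X$. Near $X$, Whitney's extension averages the affine functions attached to the points of $X$ nearest to the cubes of a decomposition of $\mathbb R^d\setminus X$. It is therefore affine in a neighborhood of each isolated point of $X$.

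**Theorem 4.1** *Let $\sigma\in(0,1)$. There is a function $F:\mathbb R^3\to\mathbb R$ with Lipschitz gradient and bounded level sets, of class $C^\infty$ outside the segment $\Omega$, and there are $x_0$, $B_0$ and $m,M>0$, such that for every $\eta\in(0,1)$ the algorithm behaves as follows.*

*I. For all $k$, $\alpha_k=1$ and $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.*

*II. Every update is performed and satisfies (1.3).*

*III. The iterates lie in a bounded open convex set disjoint from $\Omega$.*

*IV. The set of limit points is $\Omega$, and $\|\nabla F\|=1$ at its midpoint.*

**Proof:** Put $F_0=0$ and $F_{k+1}=F_k+g_k^Ts_k$. With $\psi(x):=x^{(3)}\Gamma(x^{(1)})$, define

$$\Phi_k:=F_k-\psi(x_k),\qquad G_k:=g_k-\nabla\psi(x_k).$$

We claim that $G_k=O(\|s_k\|)$. In the uniform part of crossing $j$, (4.2) and (4.3) show that $g_k$ and $\nabla\psi(x_k)$ both equal $\Gamma(i/(3N_2))e_3+O(\delta_j)$, while $\|s_k\|\ge\delta_j/2$. At all other iterates, $\nabla\psi$ vanishes and $g_k=O(\|s_k\|)$. This proves the claim. It follows that

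$$\Phi_{k+1}-\Phi_k=G_k^Ts_k+O(\|s_k\|^2)=O(\|s_k\|^2).$$

By Lemma 4.5, the points $x_k$ are distinct and isolated, and for $k\ne l$,

$$|\Phi_l-\Phi_k|\le C\|x_l-x_k\|^2,\qquad \|G_k\|+\|G_l\|\le C\|x_l-x_k\|.$$

Set $\Phi=\lim_k\Phi_k$ and $G=0$ on $\Omega$. Passing to limits, we obtain (4.6) on the compact set $\{x_k:k\ge0\}\cup\Omega$.

Extend $\Phi$ by Whitney's theorem. Let $\chi$ be a smooth, compactly supported cutoff that equals one on $\{\|x\|\le2\}$, and put

$$F:=\chi\,(\psi+\Phi)+(1-\chi)\|x\|^2.$$

This function has the stated regularity, and $F(x_k)=F_k$, $\nabla F(x_k)=g_k$. Thus (2.2) holds for every $\eta<1$, and the algorithm reproduces the run. Statements I and II follow from Lemma 4.4. For III, take $\{\|x\|<2,\ x^{(2)}<0\}$. For IV, note that $\nabla F=\Gamma(x^{(1)})e_3$ on $\Omega$. □

## 5 An Example with a Smooth Objective

The legs of Section 4 need curvature that changes over arbitrarily short distances. For a $C^\infty$ example, we instead move between separate locations by long steps, called *jumps*, on which the update is skipped. Two eigenvalues of $B_k$ tend to zero geometrically, so that the jumps require little decrease of the objective. Another eigenvalue $S$ tends to infinity, as before.

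### 5.1 One Round

We work in $\mathbb R^4$, in *rounds* $j\ge j_0$. Each round has an ordering $(p,q,w)$ of $(1,2,3)$, which is replaced by $(q,w,p)$ in the next round. Round $j$ is *special* if $j$ is a power of $4$. All special rounds have the same ordering. Define

$$S=2j,\qquad \delta=2^{-j/4},\qquad \beta_j=\frac1{2^j+1},\qquad \rho=2^{-j-3},\qquad a_{j+1}=\rho\,(1-\beta_j).$$

Let $\varepsilon_j=S^{-1/2}$ in special rounds and $\varepsilon_j=\delta$ otherwise. With $\ell_j:=(\ln\varepsilon_j)^{-2}$, we have

$$\sum_j\ell_j<\infty,\qquad \sum_j\varepsilon_j\ell_j^{-r}<\infty\quad\text{for every }r\ge0. \tag{5.1}$$

Put $\tau_j:=\sum_{i\ge j}(\ell_{i-1}+\ell_i+\ell_{i+1})$. The *stations* of round $j$ are the points

$$u_{j,i}=(1+\tau_j)e_q+i\,e_w\quad(i=0,\dots,5),\qquad u_{j,6}=(1+\tau_{j+1})e_w=u_{j+1,0}.$$

To stations $1,\dots,6$ we attach the matrices $A_1=A_5=0$ and

$$A_2=(e_p+e_4)(e_p+e_4)^T,\qquad A_3=(e_p-e_4)(e_p-e_4)^T,\qquad A_4=e_pe_p^T,$$

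$$A_6=\tfrac13\big(2e_pe_q^T+2e_qe_p^T-e_pe_p^T-e_qe_q^T\big).$$

At the start of round $j$, the matrix $B$ is diagonal, with entries $1,\beta_j,\beta_{j+1},S$ in positions $p,q,w,4$. Until the last update of the round, it remains block diagonal with respect to the index sets $\{p,4\}$ and $\{q,w\}$.

The table lists the prescribed gradients. Their $\{q,w\}$ part is $-BJ$, so $J$ is the $\{q,w\}$ part of the step. In a jump, $y$ is the difference between the next prescribed gradient and the current one. Row 9 is used in special rounds only.

| Row | Station | $(g^{(p)},g^{(4)})$ | $J$ | Step |
|---|---|---|---|---|
| 1 | 0 | $(a_j,0)$ | $e_w$ | jump |
| 2 | 1 | $(\delta,0)$ | $e_w$ | jump |
| 3 | 2 | $(2\delta,0)$ | $0$ | $y=A_2s$ |
| 4 | 2 | $(0,-2\delta)$ | $e_w$ | jump |
| 5 | 3 | $(4\delta,0)$ | $0$ | $y=A_3s$ |
| 6 | 3 | $\frac{4\delta}{S}(-2,S+2)$ | $e_w$ | jump |
| 7 | 4 | $(-4\delta,0)$ | $0$ | $y=A_4s$ |
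| 8 | 4 | $(-\frac{4\delta}{S+2},0)$ | $e_w$ if special, otherwise $u_{j,6}-u_{j,4}$ | jump |
| 9 | 5 | $(-\varepsilon_j,1)$ | $u_{j,6}-u_{j,5}$ | jump |
| 10 | 6 | $(-4\varepsilon_j,0)$ | $8\varepsilon_je_q$ | terminal |
| 11 | 6 | $(-2\rho,0)$ | $\rho e_q$ | $y=\rho(2\beta_{j+2}e_p+e_q)$ |

We first check that the table describes a run, up to small changes of coordinates.

**Lemma 5.1** *If $j_0$ is large, there is an infinite run, starting at row 2 of round $j_0$, whose states in round $j$ are the tabulated states transformed by matrices $I+O(\delta^3)$. Every jump has $y^Ts<0$. Every other step satisfies (1.3) with fixed $m$ and $M$, and, if $i$ is its station,*

$$y=A_is+O(\delta^3\|s\|),\qquad y^Ts\le(1+o(1))\,|g^Ts|\quad(j\to\infty). \tag{5.2}$$

**Proof:** In rows 3, 5 and 7, the $\{p,4\}$ parts of the steps are

$$(-2\delta,0),\qquad -\tfrac{4\delta}{S}(S+1,-1),\qquad \big(4\delta\tfrac{S+1}{S+2},0\big).$$

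By (2.3), the corresponding block of $B$ changes as follows:

$$\begin{pmatrix}1&0\\0&S\end{pmatrix}\to\begin{pmatrix}1&1\\1&S+1\end{pmatrix}\to\begin{pmatrix}\frac{S+2}{S+1}&0\\0&S+2\end{pmatrix}\to\begin{pmatrix}1&0\\0&S+2\end{pmatrix}.$$

In each of these rows, $g+y$ has the $\{p,4\}$ part listed in the next row. The missing $\{q,w\}$ part is orthogonal to $s$ and has size $O(2^{-j})=O(\delta^3\|s\|)$. We supply it by Lemma 3.1(a).

Row 10 has $s=4\varepsilon_j(e_p+2e_q)$ and $y=4\varepsilon_j(e_p+2\beta_je_q)$, and leaves $B$ unchanged. We supply the gradient of row 11 by Lemma 3.1(b). Its size is again $O(\delta^3\|s\|)$.

Row 11 has $s=\rho(2e_p+e_q)$. The updated $\{p,q\}$ block maps $s$ to $y$, and by (2.4) its determinant is

$$\beta_j\,\frac{1+4\beta_{j+2}}{4+\beta_j}=\beta_{j+2}.$$

These two conditions determine a symmetric $2\times2$ matrix, so the block is $\operatorname{diag}(\beta_{j+2},1)$. Also, $g+y=-\beta_{j+2}e_p+a_{j+1}e_q$. This is the state in row 1 of round $j+1$.

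Now consider the jumps. In row 1, $y^Ts=-a_j(\delta-a_j)<0$. In rows 2, 4, 6, 8 and 9, the $\{p,4\}$ parts contribute to $y^Ts$ at most

$$-\delta^2,\qquad -\frac{4\delta^2}S,\qquad -\frac{(16+o(1))\delta^2}S,\qquad -\frac{(16+o(1))\delta^2}S,\qquad -\frac2S,$$

respectively. The $\{q,w\}$ parts contribute $O(2^{-j})=o(\delta^2/S)$. Hence $y^Ts<0$ in every jump.

Lemma 3.2 now gives the run. The tabulated updating steps satisfy $y=A_is+O(2^{-j}\|s\|)$. As $j\to\infty$, the pair $(y^Ts,|g^Ts|)/\|s\|^2$ tends to $(1,1)$ in rows 3, 5 and 7, to $(1/5,1/5)$ in row 10, and to $(1/5,4/5)$ in row 11. The corrections change $s$ and $y$ by $O(\delta^3\|s\|)$, so (1.3) and (5.2) follow. □

### 5.2 The Objective Function

In round $j$, each jump equals the difference of its two stations up to $O(\varepsilon_j)$. All other steps are $O(\varepsilon_j)$. These errors are summable. We can therefore choose $x_0$ so that the iterates accumulate exactly at the limits of the stations visited.

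These limits are the fifteen points $e_q+ie_w$, for $i=0,\dots,4$ and the three orderings, together with the point $x_*:=e_q+5e_w$ of the special rounds. They are at least one unit apart. If $j_0$ is large, every iterate is within $1/8$ of the limit of its station.

**Theorem 5.1** *Let $\eta\in(0,1/2)$. There is a function $F\in C^\infty(\mathbb R^4)$ with Lipschitz gradient and bounded level sets, and there are $x_0$, $B_0$ and $m,M>0$, such that the algorithm behaves as follows.*

*I. For all $k$, $\alpha_k=1$.*

*II. For every $k$, either $y_k^Ts_k<0$ and the update is skipped, or (1.3) holds.*

*III. The iterates are bounded and have sixteen limit points. Fifteen are stationary, and $\|\nabla F\|=1$ at the remaining one.*

**Proof:** A *visit* is the group of one, two or three consecutive iterates between two jumps. We construct a polynomial for each visit and then join these polynomials.

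*Step 1: The polynomial of a visit.* Consider a visit to station $i\in\{1,\dots,6\}$ in round $j$. We seek $\phi$ of degree at most three with $\nabla\phi(x_k)=g_k$ at the iterates of the visit, and with $\nabla^2\phi=A_i+O(\delta^2)$ on bounded sets.

For one iterate, take an affine function. For two iterates, (5.2) gives a symmetric matrix $A_i+O(\delta^3)$ that maps $s$ to $y$. Take a quadratic with this Hessian.

For three iterates $x_k,x_{k+1},x_{k+2}$, first take such a quadratic for the last two. With $h:=\|s_k\|\ge\delta$, its gradient error at $x_k$ is $O(\delta^3h)$. The directions of $s_k$ and $s_{k+1}$ are uniformly linearly independent. So there is $v=O(1)$ with $v^Ts_{k+1}=0$ and $v^Ts_k=h$. Add the cubic

$$\big(v^T(x-x_{k+1})\big)^2\,\lambda^T(x-x_{k+1}).$$

Its gradient vanishes at $x_{k+1}$ and $x_{k+2}$, and equals $h^2(I+2vs_k^T/h)\lambda$ at $x_k$. The matrix in parentheses is bounded and has determinant $3$. Thus some $\lambda=O(\delta^3/h)=O(\delta^2)$ removes the error.

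*Step 2: Function values.* Let $F_k$ be the value at $x_k$ of the polynomial of its visit. Choose the additive constants successively so that $F_{k+1}=F_k+g_k^Ts_k$ on every jump. On the other steps, (1.3) and (5.2) give

$$F_{k+1}-F_k=g_k^Ts_k+\tfrac12y_k^Ts_k+O(\delta^2\|s_k\|^2)\le\big(\tfrac12-o(1)\big)g_k^Ts_k.$$

Hence the values $F_k$ satisfy (2.2) if $j_0$ is large. Their total change during round $j$ is $O(\varepsilon_j)$.

*Step 3: Consecutive visits near one limit point.* Fix a limit point, and let $i$ be the number of its station. Put $e=e_w$ if $i=6$ and $e=e_q$ otherwise. Put $\bar g=e_4$ if $i=5$ and $\bar g=0$ otherwise. Then $A_ie=0$ and $\bar g^Te=0$.

Let $\phi_1,\phi_2,\dots$ be the polynomials of the successive visits near this point. If a visit in round $j$ begins at $x_k$, the coefficients of its polynomial are within $O(\varepsilon_j)$ of those of

$$F_k+\bar g^T(x-x_k)+\tfrac12(x-x_k)^TA_i(x-x_k). \tag{5.3}$$

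Suppose that visits $n$ and $n+1$ occur in rounds $j<j'$, and put

$$\Delta_n:=\sum_{l=j}^{j'}\varepsilon_l,\qquad L_n:=\sum_{l=j}^{j'}\ell_l.$$

Between these visits, $F_k$ changes by $O(\Delta_n)$. By the definition of $\tau_j$, the iterate changes by $-te+O(\Delta_n)$ for some $t\ge L_n$. Expression (5.3) does not change when $x_k$ is shifted along $e$. Therefore the coefficients of $\phi_{n+1}-\phi_n$ are $O(\Delta_n)$.

Moreover, $\varepsilon_l/\ell_l\to0$. So for large $j_0$, the coordinate $e^Tx$ at every iterate of visit $n$ exceeds its value at every iterate of visit $n+1$ by at least $L_n/2$.

*Step 4: Joining the polynomials.* We use cutoff functions whose widths are large compared with the corrections; a similar interpolation appears in [7]. Choose a smooth function $\chi_n$ of $e^Tx$ that vanishes near visits $1,\dots,n$, equals one near all later visits, and has $r$-th derivative bounded by $C_rL_n^{-r}$. Consider

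$$\phi_1+\sum_{n\ge1}\chi_n\,(\phi_{n+1}-\phi_n). \tag{5.4}$$

This function equals $\phi_n$ near visit $n$. On the unit ball around the limit point, the $C^r$ norms of the terms of the series sum to at most

$$C_r'\sum_n\Delta_nL_n^{-r}\le2C_r'\sum_l\varepsilon_l\ell_l^{-r},$$

which is finite by (5.1). Hence (5.4) is $C^\infty$.

Using cutoffs with disjoint supports, let $F$ equal the function (5.4) within distance $1/4$ of each limit point, and equal $\|x\|^2$ outside the balls of radius $1/3$ around them. Then $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$, so the algorithm reproduces the run. This proves I, and Lemma 5.1 gives II. The gradients in row 9 converge to $e_4$, and all others converge to zero. This proves III, with $\nabla F(x_*)=e_4$. □

## 6 Consequences for Global Convergence

We return to the barrier algorithm.

**Corollary 6.1** *For every $\mu>0$ and $\eta\in(0,1)$, there are a problem (1.1) and a run of the BFGS algorithm of [13] that satisfy the assumptions of [13, Theorem 3.2] and have $\limsup_kE_k\ge1$. All steps are full steps, and no update is skipped.*

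*If $\eta<1/2$, there is also an example with $C^\infty$ data that satisfies these assumptions and has full steps and $\limsup_kE_k\ge1$. In it, some updates are skipped.*

**Proof:** Insert the functions of Theorems 4.1 and 5.1 into (2.1). In the first case, $F$ is smooth with bounded first and second derivatives on the convex set of Theorem 4.1 III. In the second case, any ball containing the iterates will do. The remaining assumptions follow from Section 2.1 and statement II of each theorem. □

The cautious method of [6] performs the update (2.3) exactly when $y_k^Ts_k\ge\epsilon\|g_k\|^\kappa\|s_k\|^2$, for fixed $\epsilon,\kappa>0$.

**Corollary 6.2** *For all $\epsilon,\kappa>0$, the cautious BFGS method, with an Armijo or Wolfe line search that tries the unit step first, can have a non-stationary limit point on a function with Lipschitz gradient and bounded level sets. For the Armijo search with $\eta<1/2$, the function can be $C^\infty$.*

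**Proof:** In either theorem, replace $F$ by $\lambda^2F(x/\lambda)$ and $x_0$ by $\lambda x_0$. This multiplies $s_k$, $y_k$ and $g_k$ by $\lambda$. It preserves $B_k$, $m$ and the line search conditions. For small $\lambda>0$, we have $\epsilon\|g_k\|^\kappa\le m$ for all $k$. The cautious rule then makes the same decisions as step 4 of the algorithm. □

**Remark:** Several features of the examples are unavoidable. For convex $F$, monotonicity and (1.2) make every limit point of a bounded run a minimizer. With full steps, (1.3) and (2.2) give

$$\|B_k\|\le\operatorname{tr}B_0+Mk,\qquad \sum_k\frac{\|g_k\|^2}{\|B_k\|}<\infty.$$

So $\{B_k\}$ must be unbounded, and the iterations at which $\|g_k\|$ exceeds any fixed positive number must have density zero. Our examples do not cover the case in which $F$ is $C^2$ at the limit points and, at the same time, no update is skipped.
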